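# NeoRL Revisited: A Short Proof of the Nonepisodic Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the regret of NeoRL (Sukhija et al., 2024), an optimistic algorithm that controls an unknown nonlinear system along one trajectory. Its $\mathcal O(\Gamma_T\sqrt T)$ guarantee was obtained from Harris' ergodic theorem, moment estimates for switched Lyapunov functions, and a comparison of covariance operators. We give a short, self-contained proof that needs none of these tools. A geometric series solves the Bellman equation of every plausible model, and the switching rule itself bounds the uncertainty collected in an episode. One telescoping sum then bounds the regret along the trajectory. The algorithm and the rate are unchanged, while continuity, the drift condition and the lower bound on the episode length are no longer required.

## 1 Introduction

An agent that learns without resets starts each new policy wherever the previous one left it. A regret analysis must therefore control both the long-run effect of model errors and the price of changing policy. Sukhija et al. (2024, Theorem 3.1) do this for dynamics in a reproducing kernel Hilbert space (RKHS). They bound the regret of NeoRL by $\mathcal O(\Gamma_T\sqrt T)$, where $\Gamma_T$ is the maximum information gain of the kernel.

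Their proof, the only one we know of, treats the problem as one of stability. It verifies drift and local minorization for the true and the optimistic systems, and applies Harris' theorem (Hairer & Mattingly, 2011). It then carries two moments of a Lyapunov function across policy switches. A separate argument compares delayed posterior variances with current ones.

However, the hypotheses of the theorem make the true dynamics and all plausible models uniformly bounded. The authors note the boundedness of the true dynamics, and we build the analysis on it. Every state after the first is a bounded vector plus fresh Gaussian noise, whichever policies came before, so there is no stability left to prove.

**Contributions**

1. We prove the regret bound from two elementary estimates and one telescoping sum. We use no ergodic theorem and no lemma of the original paper. We also include a proof of the standard confidence intervals.
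2. The proof needs fewer assumptions and allows any minimal horizon $H_0\ge1$. Its constant grows like $\sqrt{H_0}$, whereas the original one is exponential in $H_0$.
3. The original theorem attaches a probability $1-\delta$ to an expected regret. Our bound holds along the trajectory, so it gives both precise versions of that claim: with high probability, and in expectation given calibration.

## 2 Problem Setting

The system starts at a fixed $x_0$ and evolves as
$$x_{t+1}=f^*(z_t)+w_t,\qquad z_t=(x_t,u_t)\in\mathcal Z=\mathbb R^d\times\mathcal U .$$
The agent knows the cost $c\ge0$ but not $f^*$. The state space is all of $\mathbb R^d$ because the noise is Gaussian. All costs, policies, kernels and models are Borel measurable. We write $c_\pi(x)=c(x,\pi(x))$, and $\mathcal F_t$ for the history up to and including $z_t$.

**Task** For a policy $\pi\in\Pi$ and dynamics $f$, let
$$A(\pi,f)=\limsup_{T\to\infty}\frac1T\,\mathbb E_{\pi,f}\sum_{t<T}c(z_t),\qquad A^*=\min_{\pi\in\Pi}A(\pi,f^*).$$
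The realized and the expected regret of the learner are
$$\widehat R_T=\sum_{t<T}\big(c(z_t)-A^*\big),\qquad R_T=\mathbb E\widehat R_T .$$

### 2.1 Assumptions

The first two assumptions are those of Sukhija et al. (2024), with the zero kernel excluded.

**Assumption 2.1 (Noise).** The $w_t$ are independent with law $\mathcal N(0,\sigma^2I)$, where $\sigma>0$.

**Assumption 2.2 (Dynamics).** Each coordinate $f_j^*$ has norm at most $B$ in the RKHS of a kernel $k\not\equiv0$, and $k(z,z)\le\sigma_{\max}$ for all $z$.

By the reproducing property, $\|f^*(z)\|\le r:=B\sqrt{d\sigma_{\max}}$ for all $z$.

**Assumption 2.3 (Growth of the cost).** There is $c_0>0$ such that $c_\pi(x)\le c_0(1+\|x\|)$ for all $\pi\in\Pi$ and all $x$.

This follows from the bounded energy condition of Sukhija et al. (2024, Assumption 2.4). That condition supplies functions $V^\pi$ with
$$|V^\pi(x)-V^\pi(x')|\le\kappa(\|x-x'\|),\qquad C_l\,\xi(\|x\|)\le V^\pi(x)\le C_u\,\xi(\|x\|),$$
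$$\mathbb E[V^\pi(x_+)\mid x,\pi]\le\gamma V^\pi(x)+K,\qquad c_\pi\le C_c(1+V^\pi).$$
Here $x_+$ is the next state, $\gamma<1$, and $\kappa,\xi$ increase from $\kappa(0)=\xi(0)=0$ to infinity. As in their proof, $C_c$ is taken to be common to all policies. Since $V^\pi(0)=0$, walking from $0$ to $x$ in steps of length at most one gives $V^\pi(x)\le\kappa(1)(1+\|x\|)$. Hence Assumption 2.3 holds with $c_0=C_c(1+\kappa(1))$.

The original paper also mentions the form $x_+=x+f^*(z)+w$. On $\mathbb R^d$ this adds no instances to its theorem. Indeed, it would give $V^\pi(x)\le V^\pi(x_+)+\kappa(1)(1+r+\|w\|)$. The drift inequality would then bound $(1-\gamma)V^\pi$, although $\xi$ is unbounded.

Our first estimate solves the Bellman equation for all bounded models. Let $p$ be the density of $w\sim\mathcal N(0,\sigma^2I)$, and put
$$q(y)=\min_{\|m\|\le r}p(y-m),\qquad \alpha=\int q,\qquad M=c_0(1+r+\sigma\sqrt d),\qquad L=\frac{2M}{\alpha}.$$
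Since $0<q\le p$, we have $0<\alpha\le1$.

**Theorem 2.4 (Bellman equation for bounded models).** *Let Assumptions 2.1 and 2.3 hold, let $\pi\in\Pi$, and let $\sup_z\|f(z)\|\le r$. Then $A(\pi,f)$ does not depend on $x_0$, and there is a function $h$ with $c_\pi\le h\le c_\pi+L/2$ such that*
$$h(x)+A(\pi,f)=c_\pi(x)+g\big(f(x,\pi(x))\big),\qquad g(m):=\mathbb E\,h(m+w).\tag{1}$$
*Moreover, $g$ is $(L/\sigma)$-Lipschitz on the ball $\|m\|\le r$.*

The proof is in Appendix B.1.

The agent learns $f^*$ by Gaussian process regression. Let $\mathbf K_t=[k(z_i,z_l)]_{i,l<t}$, $\mathbf k_t(z)=[k(z,z_i)]_{i<t}$ and $\mathbf y_{t,j}=[x_{i+1,j}]_{i<t}$. The posterior after $t$ transitions is
$$\mu_{t,j}(z)=\mathbf k_t(z)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf y_{t,j},\qquad \sigma_t^2(z)=k(z,z)-\mathbf k_t(z)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf k_t(z).$$
The maximum information gain (Srinivas et al., 2012) is the nondecreasing sequence
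$$\Gamma_t=\sup_{z_0,\dots,z_{t-1}}\tfrac12\log\det(I+\sigma^{-2}\mathbf K_t).$$
Fix $\delta\in(0,1)$. Set $\beta_0=B$ and $\beta_t=B+\sqrt{2\Gamma_t+2\log(2d/\delta)}$ for $t\ge1$. The plausible models are
$$\mathcal M_t=\{f:\ |f_j(z)-\mu_{t,j}(z)|\le\beta_t\sigma_t(z)\text{ for all }z,j\}.$$
In particular, $f^*\in\mathcal M_0$, and every member of $\mathcal M_0$ is bounded by $r$.

**Lemma 2.5 (Calibration; Abbasi-Yadkori, 2013).** *Under Assumptions 2.1 and 2.2, the event $\mathcal E=\{f^*\in\mathcal M_t\text{ for all }t\}$ has probability at least $1-\delta/2$.*

Appendix B.3 recalls the proof.

## 3 NeoRL

NeoRL divides the trajectory into episodes that start at times $0=\tau_1<\tau_2<\cdots$. At time $\tau_n$ it selects
$$(\pi_n,f_n)\in\operatorname*{arg\,min}_{\pi\in\Pi,\ f\in\mathcal M_{\tau_n}\cap\mathcal M_0}A(\pi,f),\tag{2}$$
and it follows $\pi_n$ until the episode ends. As the definition of the algorithm requires, we take the minimizer to exist and to be chosen measurably. The set of models can be empty only outside $\mathcal E$. In that case we take $f_n=0$ and any policy.

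**Ending an episode** For a step $t$ of episode $n$, put
$$s_t=\sigma^{-2}\sigma^2_{\tau_n}(z_t),\qquad\text{so that}\qquad 0\le s_t\le\bar s:=\sigma^{-2}\sigma_{\max}.$$
The last step of the episode is the first $t$ at which it has run for at least $H_0$ steps and
$$d\sum_{i=\tau_n}^{t}\log(1+s_i)>\log2.\tag{3}$$
This is the original one-bit rule, since the $d$ coordinates share one posterior variance.

### 3.1 Theoretical Results

**Theorem 3.1 (Regret of NeoRL).** *Let Assumptions 2.1–2.3 hold and let $H_0\ge1$. There is a constant $C=C'(\|x_0\|+\sqrt{H_0})$, with $C'$ depending only on $c_0,B,k,\sigma,d,\delta$, for which the following hold.*

*(i) With probability at least $1-\delta$,*
$$\widehat R_T\le C\,\Gamma_T\sqrt T\qquad\text{for all }T\ge1.$$

*(ii) For all $T\ge1$, $\ \mathbb E[\widehat R_T\mid\mathcal E]\le C\,\Gamma_T\sqrt T$.*

*(iii) For all $T\ge1$, $\ R_T\le C\,\Gamma_T\sqrt T+L\delta T$.*

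To recover the theorem of Sukhija et al. (2024), take $H_0$ to be the least integer above $\log(C_u/C_l)/\log(1/\gamma)$. Then $C$ does not depend on $K$, and it is bounded when $\|x_0\|$ is bounded and $\gamma$ stays away from $1$.

The original statement bounds the deterministic number $R_T$ "with probability at least $1-\delta$", and its proof takes expectations with calibration assumed. Parts (i) and (ii) are the two ways to make this precise. Appendix C shows that the unconditional bound is false in general for fixed $\delta$. It also shows that this bound does hold for $\delta=1/T$, and for RBF and Matérn kernels with fixed $\delta$ and suitable widths.

**Proof sketch** We follow the function $h$ of the current optimistic pair along the true trajectory. By (1), the regret of a step is at most the expected decrease of this potential plus a model error of order $\beta_T\sqrt{s_t}$. A policy switch costs at most $L$, since all the functions $h$ obey the same bound. By (3), the sum of the $s_t$ over a completed episode lies between two constants. The lower bound limits the number of episodes to $\mathcal O(\Gamma_T)$, and the upper bound then gives $\sum_{t<T}s_t=\mathcal O(\Gamma_T)$. The Cauchy–Schwarz inequality finishes the argument. Appendices A and B give the full proof.

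## 4 Related Work

**Regret without resets** Optimism, artificial episodes and the telescoping of a bias function go back to UCRL2 (Jaksch et al., 2010). Abbasi-Yadkori & Szepesvári (2011) use determinant-based switching for linear systems. We keep this outline, as do Sukhija et al. (2024). Under the assumptions of the latter paper, Sukhija et al. (2025) obtain $\mathcal O(\Gamma_T^{3/2}\sqrt T)$ for a more tractable algorithm. Vakili & Olkhovskaya (2024) study a different kernel model, in which a bounded solution of the Bellman optimality equation is assumed.

**Poisson's equation** It is well known that a bounded map with Gaussian noise satisfies Doeblin's condition; see, e.g., Kachaiev et al. (2026, Example 2.5). Subtracting a minorizing measure is the splitting idea of Athreya & Ney (1978) and Nummelin (1978). Our series is the simplest case of the residual kernel construction used by Hervé & Ledoux (2023). Glynn & Ormoneit (2002) derive concentration from Poisson's equation under Doeblin's condition. These tools are not new. Our observation is that they replace the whole stability analysis of NeoRL.

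**Information gain** The inequality $\det(I+\Sigma)\ge1+\operatorname{tr}\Sigma$ is used by Kakade et al. (2020), and Sukhija et al. (2024) count episodes with it. We add that this count already bounds the sum of variances. This removes both the operator comparison and the elliptical potential lemma. Lemma 2.5 is proved by the method of mixtures (Abbasi-Yadkori, 2013; Chowdhury & Gopalan, 2017; Whitehouse et al., 2023).

## 5 Conclusion

The regret bound of NeoRL follows from a geometric series, an episode count and a telescoping sum. Two limitations are shared with the original result. The constant $1/\alpha$ is exponential in $r^2/\sigma^2$, as is the inverse of the original minorization constant. Unbounded dynamics, such as linear systems on $\mathbb R^d$, are not covered. For such systems we expect a drift condition and a minimal horizon to matter.

# Appendices

## A Counting episodes and their uncertainty

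**Lemma A.1.** *Let $N$ be the number of episodes whose last step is smaller than $T$. On every trajectory,*
$$N\le4d\,\Gamma_T,\qquad \sum_{t<T}s_t\le(1+H_0\bar s)(N+1).$$

*Proof.* Let $D_t=\det(I+\sigma^{-2}\mathbf K_t)$, with $D_0=1$. For a completed episode $n$, the Schur complement formula gives $D_{\tau_{n+1}}=D_{\tau_n}\det(I+\Sigma)$. Here $\sigma^2\Sigma\succeq0$ is the posterior covariance matrix, at time $\tau_n$, of the points visited in the episode. The diagonal entries of $\Sigma$ are the $s_t$. By (3) and $s\ge\log(1+s)$,
$$\det(I+\Sigma)\ge1+\operatorname{tr}\Sigma>1+\frac{\log2}{d}\ge(1+\log2)^{1/d}>e^{1/(2d)}.$$
Thus $N/(2d)\le\log D_{\tau_{N+1}}\le2\Gamma_T$.

The steps $t<T$ belong to at most $N+1$ episodes. An episode with at most $H_0$ such steps contributes at most $H_0\bar s$ to the sum. In any other episode, (3) failed at the penultimate such step. The steps before the last one therefore satisfy $1+\sum s_t\le\prod(1+s_t)\le2$, and the episode contributes at most $1+\bar s$. ∎

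## B Proofs

### B.1 Proof of Theorem 2.4

Define
$$P\varphi(x)=\int\varphi(y)\,p\big(y-f(x,\pi(x))\big)\,dy,\qquad Q\varphi=P\varphi-\int\varphi\,q .$$
By the definition of $q$, the kernel $Q$ is nonnegative and has total mass $1-\alpha$. Assumption 2.3 gives $Qc_\pi\le Pc_\pi\le M$, so $Q^ic_\pi\le(1-\alpha)^{i-1}M$ for $i\ge1$. Hence
$$h:=\sum_{i\ge0}Q^ic_\pi\qquad\text{satisfies}\qquad c_\pi\le h\le c_\pi+M/\alpha=c_\pi+L/2 .$$
In particular, for $\|m\|\le r$,
$$0\le h(m+w)\le\ell(w):=c_0(1+r+\|w\|)+L/2,\qquad \sqrt{\mathbb E\,\ell(w)^2}\le M+L/2\le L.\tag{4}$$
Note that $\ell$ depends on neither $\pi$ nor $f$.

With $a=\int hq$, we have $h=c_\pi+Qh=c_\pi+Ph-a$. Iterating gives
$$\sum_{t<T}P^tc_\pi=Ta+h-P^Th,$$
and $0\le P^Th\le L$ for $T\ge1$ by (4). Dividing by $T$ shows that $A(\pi,f)=a$ for every initial state. This proves (1).

Finally, $h$ grows at most linearly, so we may differentiate $g(m)=\int h(y)p(y-m)\,dy$ under the integral. For a unit vector $e$ and $\|m\|\le r$, Cauchy–Schwarz and (4) give
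$$|e^\top\nabla g(m)|=\sigma^{-2}\,\big|\mathbb E[h(m+w)\,e^\top w]\big|\le L/\sigma .$$
The ball is convex, so the Lipschitz bound follows. ∎

### B.2 Proof of Theorem 3.1

Let $h_n,g_n$ be the functions constructed above for $(\pi_n,f_n)$. For a step $t$ of episode $n$, set $Y_t=h_n(x_t)$, which is $\mathcal F_t$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Since $x_{t+1}=f^*(z_t)+w_t$, inequality (4) gives
$$0\le Y_{t+1}\le\ell(w_t),\tag{5}$$
whichever policy and model are in use at time $t+1$.

**One step.** Call a step $t<T$ of episode $n$ *regular* if it is not the last step of that episode and $f^*\in\mathcal M_{\tau_n}$. By (3), this event belongs to $\mathcal F_t$. At a regular step:

- $\mathbb E_tY_{t+1}=g_n(f^*(z_t))$, because the episode continues;
- $A(\pi_n,f_n)\le A^*$, because $f^*$ is feasible in (2);
- $\|f_n(z_t)-f^*(z_t)\|\le2\sigma\beta_T\sqrt{d\,s_t}$, because both models lie in $\mathcal M_{\tau_n}$.

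Theorem 2.4 therefore yields
$$c(z_t)-A^*\le Y_t-g_n(f_n(z_t))\le Y_t-\mathbb E_tY_{t+1}+2L\beta_T\sqrt{d\,s_t}.$$
At any other step, $A^*\ge0$, $c(z_t)\le Y_t$ and $\mathbb E_tY_{t+1}\le L$ give
$$c(z_t)-A^*\le Y_t-\mathbb E_tY_{t+1}+L .$$

**Summation.** Let $J_T$ count the steps $t<T$ that lie in episodes with $f^*\notin\mathcal M_{\tau_n}$. Then $J_T=0$ on $\mathcal E$, and at most $N+J_T$ steps are not regular. Moreover,
$$\sum_{t<T}(Y_t-\mathbb E_tY_{t+1})=Y_0-Y_T+S_T,\qquad S_T:=\sum_{t<T}(Y_{t+1}-\mathbb E_tY_{t+1}).$$
We have $Y_T\ge0$, $Y_0\le c_0(1+\|x_0\|)+L$ and $\sum_{t<T}\sqrt{s_t}\le(T\sum_{t<T}s_t)^{1/2}$. With Lemma A.1 we obtain, almost surely and for all $T$,
$$\widehat R_T\le U_T+S_T+LJ_T,\tag{6}$$
where
$$U_T=c_0(1+\|x_0\|)+L(1+4d\Gamma_T)+2L\beta_T\sqrt{d(1+H_0\bar s)(1+4d\Gamma_T)\,T}.$$
Repeating a point $z$ with $k(z,z)>0$ shows that $\Gamma_T\ge\frac12\log(1+T\sigma^{-2}k(z,z))$. Thus $\log(1+T)=\mathcal O(\Gamma_T)$ and $\beta_T=\mathcal O(\sqrt{\Gamma_T})$ for $T\ge1$. It follows that $U_T=\mathcal O\big((\|x_0\|+\sqrt{H_0})\,\Gamma_T\sqrt T\big)$.

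**The martingale term.** By (4) and (5), $S_T$ is a centered martingale with $\mathbb ES_T^2\le L^2T$. Taking expectations in (6) and using $\mathbb EJ_T\le T\,\mathbb P(\mathcal E^c)$ proves (iii). Part (ii) follows from
$$\mathbb E[S_T\mid\mathcal E]\le\mathbb E|S_T|/\mathbb P(\mathcal E)\le2L\sqrt T.$$

For (i), we use a standard fact: if $\mathbb EX=0$ and $\mathbb Ee^{X^2}\le e$, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2}$ for all real $\lambda$ (Vershynin, 2018, proof of Proposition 2.5.2). Since $\ell$ is affine in $\|w\|$, there is $\nu>0$ with $\mathbb E\exp\big((\ell(w)+L)^2/\nu^2\big)\le e$. The increments of $S$ are at most $\ell(w_t)+L$ in absolute value. Applying the fact conditionally gives $\mathbb Ee^{\lambda S_T}\le e^{\lambda^2\nu^2T}$, and Chernoff's bound gives
$$\mathbb P\Big(S_T>2\nu\sqrt{T\log\big(2T(T+1)/\delta\big)}\Big)\le\frac{\delta}{2T(T+1)} .$$
These probabilities sum to at most $\delta/2$, and the threshold is $\mathcal O(\Gamma_T\sqrt T)$. Together with (6) and Lemma 2.5, this proves (i). ∎

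The formula for $\beta_t$ plays no role in (6). That inequality holds for any nondecreasing widths with $\beta_0\ge B$, once $B$ is replaced by $\beta_0$ in the definition of $r$.

### B.3 Proof of Lemma 2.5

Fix a coordinate $j$. In the RKHS, put
$$\phi_i=k(z_i,\cdot)/\sigma,\qquad \varepsilon_i=w_{i,j}/\sigma,\qquad \Lambda_t=I+\sum_{i<t}\phi_i\otimes\phi_i,\qquad \eta_t=\sum_{i<t}\varepsilon_i\phi_i .$$
The posterior formulas read $\mu_{t,j}-f_j^*=\Lambda_t^{-1}(\eta_t-f_j^*)$ and $\sigma_t(z)=\|k(z,\cdot)\|_{\Lambda_t^{-1}}$. By Cauchy–Schwarz,
$$|\mu_{t,j}(z)-f_j^*(z)|\le\big(B+\|\eta_t\|_{\Lambda_t^{-1}}\big)\sigma_t(z).$$
Consider the Gaussian integral
$$W_t=\int\prod_{i<t}e^{\varepsilon_iv_i-v_i^2/2}\;\mathcal N(0,\sigma^{-2}\mathbf K_t)(dv)=\det(I+\sigma^{-2}\mathbf K_t)^{-1/2}\exp\Big(\tfrac12\|\eta_t\|^2_{\Lambda_t^{-1}}\Big).$$
To evaluate it, write $v_i=\langle\phi_i,\theta\rangle$ with $\theta$ standard Gaussian on the span of the $\phi_i$, and complete the square.

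The matrix $\mathbf K_{t+1}$ is $\mathcal F_t$-measurable with leading block $\mathbf K_t$, and $\mathbb E_te^{\varepsilon_tv_t-v_t^2/2}=1$. Hence $W$ is a nonnegative martingale with $W_0=1$. Ville's maximal inequality gives $\mathbb P(\sup_tW_t\ge2d/\delta)\le\delta/(2d)$. Outside this event, $\|\eta_t\|^2_{\Lambda_t^{-1}}\le2\Gamma_t+2\log(2d/\delta)$ for all $t\ge1$, while $\eta_0=0$. A union bound over $j$ completes the proof. ∎

## C The unconditional expected regret

This appendix is not needed for Theorem 3.1. It examines the term $L\delta T$ in part (iii), starting from the bound $R_T\le U_T+L\,\mathbb EJ_T$ given by (6).

**Known horizon** For $T\ge2$, take $\delta=1/T$. The constant $L$ does not depend on $\delta$, and $\beta_T$ remains $\mathcal O(\sqrt{\Gamma_T})$. Hence $R_T=\mathcal O(\Gamma_T\sqrt T)$.

**Kernels bounded below on the diagonal** Suppose that $\inf_zk(z,z)>0$, as for RBF and Matérn kernels. Keep $\delta$ fixed and replace it by $\delta/t^3$ in $\beta_t$, which remains $\mathcal O(\sqrt{\Gamma_t})$. Lemma 2.5 at level $\delta/t^3$ gives $\mathbb P(f^*\notin\mathcal M_t)\le\delta/t^3$.

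Since $\Lambda_t\preceq(1+t\bar s)I$, we have $\sigma_t^2(z)\ge k(z,z)/(1+t\bar s)$. By (3), an episode that starts at time $t\ge1$ therefore lasts $\mathcal O(t)$ steps. So $\mathbb EJ_T\le\sum_{t\ge1}\mathcal O(t)\,\delta/t^3=\mathcal O(1)$, and $R_T=\mathcal O(\Gamma_T\sqrt T)$ for all $T$.

**A linear term is unavoidable in general** Let $d=\sigma=B=1$ and $\mathcal U=\{0,1\}$, and take
$$k(z,z')=uu',\qquad f^*(z)=u,\qquad c(z)=1/(1+e^x).$$
Let $\Pi$ consist of the two constant policies. All the original assumptions hold with $V^\pi(x)=|x|$. The policy $u=1$ attains $A^*<1/2$. The policy $u=0$ has average cost $1/2$ in every plausible model. It also has $s_t=0$, so once selected it is kept forever.

While only $u=1$ has been played, the episode boundaries are deterministic, and
$$\sigma_t(x,1)=(1+t)^{-1/2},\qquad \mu_t(x,1)=m_t:=\frac{t+w_0+\dots+w_{t-1}}{1+t}.$$
Since $\Gamma_t=\frac12\log(1+t)$, some boundary $t\ge1$ has $\beta_t(1+t)^{-1/2}<1/2$. With positive probability, $m_t\in(-1,-1/2)$.

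On that event, either $u=0$ was selected earlier, or $\mathcal M_t\cap\mathcal M_0$ is nonempty and all its members satisfy $f(x,1)\le m_t+1/2<0$. In the second case $u=1$ has average cost above $1/2$ in every plausible model, so $u=0$ is selected at time $t$. Finally,
$$\mathbb E\,c(z_{i+1})-A^*=(1/2-A^*)\,\mathbb P(u_i=0)\qquad\text{for all }i\ge0 .$$
Hence $R_T$ grows linearly for every fixed $\delta$.
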